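# Coordinate Descent Pays Only a Polylogarithmic Price for Smoothing in Single and Multi-task Regression with Overlapping Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression with a sum of Euclidean norms over overlapping groups is often solved by replacing the penalty with a smooth approximation of width $\mu$. The approximation has curvature of order $1/\mu$, and existing bounds for gradient and coordinate methods grow as a power of $1/\mu$. We ask whether cyclic coordinate descent really pays this price, and show that it does not. For every design, group structure and starting point, its error after $T$ sweeps is at most the smoothing bias plus $O(\log^2(T/\mu)/T)$. The method therefore reaches accuracy $\epsilon$ in $\widetilde O(1/\epsilon)$ sweeps, and in $\widetilde O(1/\sqrt\epsilon)$ sweeps when the solution is unique. The corresponding known bounds are $O(1/\epsilon^2)$ and $\widetilde O(1/\epsilon)$. The method uses no momentum, restarts, step size or proximal operator of the penalty. We also prove that both exponents of $\epsilon$ are sharp and that one factor $\log(1/\mu)$ is necessary.

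**Keywords:** structured sparsity, overlapping groups, smoothing, coordinate descent, multi-task regression

## 1 Introduction

Prior knowledge about which inputs or outputs act together can be built into a regression by penalizing the Euclidean norms of groups of coefficients. Trees and other rich structures require these groups to overlap [20, 13]. The penalty is then neither smooth nor separable, so the usual convergence theory of block coordinate descent [17] does not apply. The method can indeed stop at a point that is not optimal.

Chen, Lin, Kim, Peña, Carbonell and Xing [6] set coordinate descent aside for overlapping groups; see also [5]. They smooth the penalty by Nesterov's technique [14], with $\mu$ proportional to the desired accuracy $\epsilon$. Accelerated gradient descent then takes $O(1/\epsilon)$ iterations.

Coordinate methods have since been analyzed on smoothed objectives [11, 7]. Without acceleration, the best bounds we know are $O(1/\epsilon^2)$ in general and $O(\epsilon^{-1}\log(1/\epsilon))$ under quadratic growth [7, Table 1]. Acceleration lowers the first to $O(1/\epsilon)$, and acceleration with restarts lowers the second to $\widetilde O(1/\sqrt\epsilon)$ [7, 19]. Other envelopes give faster rates, but require a proximal operator involving the whole penalty [1, 7].

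These analyses of Nesterov's smoothing charge the algorithm for the curvature $1/\mu$, as does Beck's analysis of reweighted least squares [4]. Exact minimization is known to remove the dependence on the curvature of one block [4, 9]. Here, however, every block has curvature of order $1/\mu$.

In this paper, we show that on the smoothed objective of [6], cyclic coordinate descent depends on $\mu$ only through $\log(1/\mu)$. Our results are as follows.

(a) The method takes $\widetilde O(1/\epsilon)$ sweeps from any starting point, including zero. Outside logarithms, the groups enter the bound only through the values of the penalty at the iterates and at the solution.

(b) The same method takes $\widetilde O(1/\sqrt\epsilon)$ sweeps when the solution is unique. It takes $O(\log^2(1/\mu))$ sweeps if strict complementarity also holds.

(c) These bounds hold for exact coordinate minimization, and for a closed-form update whose sweep has the same order of cost as one iteration of [6]. They also hold for any partition of the coordinates into blocks, however the blocks cut across the groups.

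(d) The exponents $1$ and $1/2$ cannot be improved, and one logarithm cannot be removed.

The updates themselves are familiar [18, 3]; the contribution is the analysis. Its main ingredient is an inequality showing that the dual vectors generated by the sweeps are nearly feasible on average. The proof borrows logarithmic potentials from the analysis of multiplicative algorithms [2, 15], and infimal convolution from the theory of viscosity solutions [8].

Section 2 gives the method and its complexity for a single response, and Section 3 treats multiple tasks. Section 4 gives lower-bound examples, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Coordinate Descent for Univariate-Response Regression with Structured Sparsity

Let $\mathbf X\in\mathbb R^{N\times J}$ be non-zero and let $\mathbf y\in\mathbb R^N$. Let $\mathcal G$ be any family of groups covering $\{1,\dots,J\}$. We consider

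$$\min_{\beta\in\mathbb R^J} f(\beta)=\mathcal L(\beta)+\Omega(\beta),\qquad \mathcal L(\beta)=\tfrac12\|\mathbf y-\mathbf X\beta\|^2,\qquad \Omega(\beta)=\sum_{g\in\mathcal G}w_g\|\beta_g\|.\tag{1}$$

The weights $w_g>0$ include the regularization parameter, and $\bar w=\sum_g w_g$. Norms are Euclidean for vectors and spectral for matrices. Vectors indexed by a group are padded with zeros when necessary. We fix a minimizer $\beta^*$, and say that $\beta$ has *accuracy* $\epsilon$ if $f(\beta)-f(\beta^*)\le\epsilon$.

### 2.1 Reformulation of the Smoothed Penalty

The approximation used in [6] is

$$\widetilde f=\mathcal L+f_\mu,\qquad f_\mu(\beta)=\sum_{g\in\mathcal G}H(w_g\beta_g),\qquad H(v)=\max_{\|\alpha\|\le1}\Big(\langle\alpha,v\rangle-\frac\mu2\|\alpha\|^2\Big).$$

It satisfies

$$\widetilde f\le f\le\widetilde f+\mu|\mathcal G|/2.\tag{2}$$

Define

$$\rho_g(\beta)=\max\{w_g\|\beta_g\|,\mu\},\qquad \alpha_g(\beta)=\frac{w_g\beta_g}{\rho_g(\beta)},\qquad s_j(\beta)=\sum_{g\ni j}\frac{w_g^2}{\rho_g(\beta)}.$$

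The maximum defining $H(w_g\beta_g)$ is attained at $\alpha_g(\beta)$. Hence

$$\nabla f_\mu(\beta)=\sum_gw_g\alpha_g(\beta),\qquad\text{that is,}\qquad \partial_jf_\mu(\beta)=s_j(\beta)\beta_j.$$

The step size in [6] uses the global bound $s_j\le\|\Gamma\|^2/\mu$, where $\|\Gamma\|^2=\max_j\sum_{g\ni j}w_g^2$. We use a different property: $s_j$ is non-increasing in the magnitude of every coefficient. This comes from the form of the matrix $C$ in [6], which has a single non-zero entry in each row.

### 2.2 Coordinate-Descent Method

Fix a partition $I_1,\dots,I_q$ of the coordinates. The main case is $q=J$, with one coordinate in each block.

---

**Algorithm 1** Cyclic Descent on the Smoothed Objective

**Input:** $\mathbf X$, $\mathbf y$, $\mathcal G$, $\{w_g\}$, $\mu>0$, any $\beta^0$, and one of the two rules below.

**Iterate** For $t=1,\dots,T$:

1. Set $\beta^{t,0}=\beta^{t-1}$.
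2. For $i=1,\dots,q$, obtain $\beta^{t,i}$ from $\beta^{t,i-1}$ by minimizing, over the coordinates in $I_i$,
   - *(E), exact rule:* $\widetilde f(\beta)$; or
   - *(R), reweighted rule:* $\mathcal L(\beta)+\frac12\sum_{j}s_j(\beta^{t,i-1})\beta_j^2$.
3. Set $\beta^t=\beta^{t,q}$.

**Output:** $\beta^T$.

---

Any minimizer may be chosen in (E). For a single coordinate with column $\mathbf X_j$, rule (R) reads

$$\beta_j\leftarrow\frac{\mathbf X_j^\top\big(\mathbf y-\sum_{k\ne j}\mathbf X_k\beta_k\big)}{\|\mathbf X_j\|^2+s_j(\beta)}.\tag{3}$$

For $q=1$, rule (R) is iteratively reweighted least squares.

We treat the two rules together. For $j\in I_i$, let $(a|b)^j$ be the vector that agrees with $b$ on $I_1,\dots,I_{i-1}$ and with $a$ on $I_{i+1},\dots,I_q$. On $I_i$, it agrees with $b$ under (E) and with $a$ under (R). The dual vectors of sweep $t$ are

$$(\hat\alpha_g^t)_j=\frac{w_g\beta_j^t}{\rho_g\big((\beta^{t-1}|\beta^t)^j\big)}\quad(j\in g),\qquad u^t=\sum_gw_g\hat\alpha_g^t.\tag{4}$$

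Under either rule, the optimality condition for step $i$ is

$$u_j^t=-\partial_j\mathcal L(\beta^{t,i})\qquad(j\in I_i).\tag{5}$$

If every $\hat\alpha_g^t$ lay in the unit ball, we would have $\langle u^t,z\rangle\le\Omega(z)$ for all $z$. This can fail, because the entries of $\hat\alpha_g^t$ are normalized at different moments. The next theorem bounds the accumulated violation. Given $R>0$, put

$$\Lambda=\log\Big(\mathrm e+\frac{\bar wR\sqrt{JT}}{\mu}\Big).\tag{6}$$

**Theorem 1.** *There are absolute constants $c_0,c_1$ with the following property. Let $c_0\Lambda\le n\le T$. Let $\beta^0,\dots,\beta^n$ be arbitrary vectors of norm at most $R$, and define $u^t$ by (4). Then, for every $z\in\mathbb R^J$,*

$$\sum_{t=1}^n\big(\langle u^t,z\rangle-\Omega(z)\big)\le c_1\Lambda\Big(\Omega(z)+\sum_{t=1}^{n-1}\sum_{j=1}^J|z_j|\,|u_j^{t+1}-u_j^t|\Big).\tag{7}$$

*The groups need not cover the coordinates for this statement.*

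Informally, a persistent violation forces some coefficients to grow geometrically, and their logarithms have only about $\Lambda$ room to grow. The following lemma expresses this for one group that changes slowly. Its constants do not depend on the size of the group.

**Lemma 1.** *There are absolute constants $M\ge1$ and $0<\gamma\le1/M$ with the following property. Fix the rule, the partition, a group $g$ and a non-negative unit vector $p\in\mathbb R^g$. There is a function $\Psi$ on $(0,\infty)^g$ such that*

$$\sum_{j\in g}p_j\,\frac{b_j}{\|(a|b)^j\|}\,(1-M\ell_j)\le1+\Psi(b)-\Psi(a)$$

*whenever $a,b\in(0,\infty)^g$ and $\ell_j=\log(b_j/a_j)\in[-\gamma,\gamma]$ for all $j$. On any cube $[\phi,R]^g$ with $\phi>0$, two values of $\Psi$ differ by at most $(M+1)\log(R/\phi)+M$.*

To apply Theorem 1, we must control the variation of $u^t$ by the decrease of the objective. Let $\Pi_i$ be the orthogonal projection onto the span of the columns of $\mathbf X$ in $I_i$, and put

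$$L=\lambda_{\max}(\mathbf X^\top\mathbf X),\qquad\kappa=\Big\|\sum_i\Pi_i\Big\|,\qquad\bar L=L\min\big\{q,\ \kappa(1+\lceil\log_2q\rceil)^2\big\}.\tag{8}$$

Then $\bar L\ge L$, and $\bar L$ depends on neither the penalty nor $\mu$. Constants of this kind already occur for cyclic descent with separable penalties [16].

**Lemma 2.** *No step of Algorithm 1 increases $\widetilde f$. Let $\delta_t=\widetilde f(\beta^{t-1})-\widetilde f(\beta^t)$. There are numbers $\delta_{t,g}\ge0$ with $\sum_g\delta_{t,g}\le\delta_t$ such that, for $\beta\in\{\beta^{t-1},\beta^t\}$ and $g\in\mathcal G$:*

*(i) $\|\nabla\mathcal L(\beta)+u^t\|\le\sqrt{2\bar L\delta_t}$;*

*(ii) $H(w_g\beta_g^t)-w_g\langle\hat\alpha_g^t,\beta_g^t\rangle\le2\sqrt{w_g\|\beta_g^{t-1}\|\,\delta_{t,g}}$;*

*(iii) if $\|\beta_g^{t,i}\|\ge r>0$ for $0\le i\le q$, then $\|\hat\alpha_g^t-\alpha_g(\beta)\|\le3\sqrt{2q\delta_{t,g}/(w_gr)}$.*

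### 2.3 Convergence Rate and Time Complexity

Let $R,P>0$ satisfy

$$\|\beta\|\le R\quad\text{and}\quad\Omega(\beta)\le P\qquad\text{for }\beta\in\{\beta^*,\beta^0,\dots,\beta^T\}.$$

By descent and (2), one may always take $P=f(\beta^0)+\mu|\mathcal G|/2$ and $R=P/\min_gw_g$. In particular, both stay bounded as $\mu\to0$. Our main result is the following.

**Theorem 2.** *There is an absolute constant $c_2$ such that, for every instance of (1), either rule, every partition, every $\beta^0$, every $\mu>0$ and every $T\ge1$,*

$$f(\beta^T)-f(\beta^*)\le\frac{\mu|\mathcal G|}{2}+c_2\,\frac{\Lambda P+\Lambda^2\bar LR^2}{T}.\tag{9}$$

The proof splits the error into three parts: a gradient mismatch, a complementarity gap and a violation of dual feasibility. Lemma 2 bounds the first two. Theorem 1 bounds the third after averaging over sweeps.

With the choice $\mu=\epsilon/|\mathcal G|$ of [6], accuracy $\epsilon$ takes $\widetilde O((P+\bar LR^2)/\epsilon)$ sweeps. Replacing a small $\mu$ by $\mu^2$ changes this bound only by a constant factor. Thus $\mu$ needs no careful tuning.

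The leading term of the bound in [6] is $2\sqrt{|\mathcal G|}\,\|\Gamma\|\,\|\beta^*\|/\epsilon$. By Cauchy–Schwarz, $\Omega(\beta)\le\sqrt{|\mathcal G|}\,\|\Gamma\|\,\|\beta\|$, with a large gap when few groups are active. The term $P/\epsilon$ avoids this gap. On the other hand, the loss term in (9) is not accelerated, so neither bound dominates on all instances.

The same algorithm is faster when the solution is unique. Optimality of $\beta^*$ means that there are vectors $\alpha_g^*\in\mathbb R^g$ with

$$-\nabla\mathcal L(\beta^*)=\sum_gw_g\alpha_g^*,\qquad\|\alpha_g^*\|\le1,\qquad\langle\alpha_g^*,\beta_g^*\rangle=\|\beta_g^*\|.\tag{10}$$

*Strict complementarity* means that they can be chosen with $\|\alpha_g^*\|<1$ whenever $\beta_g^*=0$.

**Theorem 3.** *Suppose that $\beta^*$ is the only minimizer. Then there is $\sigma>0$ such that*

$$f(\beta)-f(\beta^*)\ge\frac\sigma2\|\beta-\beta^*\|^2\qquad\text{whenever }f(\beta)\le f(\beta^0)+1.\tag{11}$$

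*One may take $\sigma=\lambda_{\min}(\mathbf X^\top\mathbf X)$ if this is positive. Let $0<\epsilon\le1$, $\mu\le\epsilon/|\mathcal G|$ and $\Delta=f(\beta^0)-f(\beta^*)$.*

*(a) For an absolute constant $c_3$, the output has accuracy $\epsilon$ whenever*

$$T\ge c_3\Lambda^2|\mathcal G|\left[\Big(1+\frac{\bar L}{\sigma}\Big)\log\Big(2+\frac\Delta\epsilon\Big)+\frac{q\bar w}{\sqrt{\sigma\epsilon}}\right].$$

*(b) Under strict complementarity, $O(\log^2(2/\mu))$ sweeps suffice. This constant depends on the instance and $\beta^0$, but not on $\mu$ or $\epsilon$.*

Part (b) is the typical case when $\mathbf X$ has full column rank. For a proper convex function $\varphi$ and almost every $v$, any minimizer $\beta$ of $\varphi-\langle v,\cdot\rangle$ has $v$ in the relative interior of $\partial\varphi(\beta)$ [10]. Taking $\varphi(\beta)=\frac12\|\mathbf X\beta\|^2+\Omega(\beta)$ and $v=\mathbf X^\top\mathbf y$ gives strict complementarity for almost every $\mathbf y$.

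**Remarks (Time complexity).** Store $\mathbf X^\top\mathbf X$, $\mathbf X^\top\mathbf y$ and the numbers $\|\beta_g\|^2$. Update (3) then costs $O(J+|\{g:j\in g\}|)$ arithmetic operations. A sweep costs $O(J^2+\sum_g|g|)$, as does an iteration of [6]. The algorithm does not need to know $L$, $\sigma$, $P$ or $R$.

## 3 Coordinate Descent for Multi-task Regression with Structured Sparsity

Now let $\mathbf Y\in\mathbb R^{N\times K}$, and let $\mathcal G$ cover the tasks $\{1,\dots,K\}$. The multi-task problem of [6] is

$$\min_{\mathbf B\in\mathbb R^{J\times K}}f(\mathbf B)=\frac12\|\mathbf Y-\mathbf X\mathbf B\|_F^2+\sum_{j=1}^J\sum_{g\in\mathcal G}w_g\|\beta_{jg}\|,$$

where $\beta_{jg}$ is row $j$ of $\mathbf B$ restricted to $g$. This is problem (1) with design $I_K\otimes\mathbf X$ and the $J|\mathcal G|$ groups $\{j\}\times g$. Theorem 2 therefore gives, for the output $\widehat{\mathbf B}$ after $T$ sweeps,

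$$f(\widehat{\mathbf B})-f(\mathbf B^*)\le\frac{\mu J|\mathcal G|}{2}+c_2\frac{\Lambda P+\Lambda^2\bar LR^2}{T},\qquad\Lambda=\log\Big(\mathrm e+\frac{J\bar wR\sqrt{JKT}}\mu\Big).$$

Here $R$ bounds the Frobenius norm and $P$ bounds the penalty. Theorem 3 carries over in the same way. Two partitions are natural.

- **One entry at a time.** The constant $\kappa$ is the same as for a single task. A sweep of (3) costs $O(J^2K+J\sum_g|g|)$ and involves no matrix inversion.
- **One task at a time.** The projections $\Pi_i$ have orthogonal ranges, so $\kappa=1$. Under (R), each step is a weighted ridge regression for one task.

In both cases, $K$ and $|\mathcal G|$ affect the number of sweeps given by Theorem 2 only through $P$, $R$ and logarithms. The corresponding bound of [6] has the factor $\sqrt{J|\mathcal G|}$.

## 4 Lower-Bound Examples

### 4.1 Sharpness of the Rates

**Theorem 4.** *Let $\sigma,\epsilon>0$ with $\sigma\epsilon\le1/800$. There is an instance with $J=2$, one group of weight $1$ and $\mathbf X^\top\mathbf X=\sigma I$ with the following property. Algorithm 1, with single-coordinate blocks, either rule and $\beta^0=0$, needs at least*

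$$\frac1{17\sqrt{\sigma\epsilon}}\log\frac{\sqrt{\epsilon/\sigma}}{\mu}$$

*sweeps to reach accuracy $\epsilon$.*

*Proof.* Put $\eta=\sqrt{8\sigma\epsilon}\le1/10$ and $c=(1+\eta)/\sqrt2$. Take $\mathbf X=\sqrt\sigma I$ and $\mathbf y=\sigma^{-1/2}(c,c)^\top$. Then $\|\beta^*\|=\eta/\sigma=\sqrt{8\epsilon/\sigma}$. By strong convexity, a point of accuracy $\epsilon$ is within $\sqrt{2\epsilon/\sigma}$ of $\beta^*$. It therefore has a coordinate of magnitude at least $\sqrt{\epsilon/\sigma}$.

By (5), an updated coordinate equals $b=c/(\sigma+1/\rho)$, so $0<b\le c\rho$. Here $\rho=\max\{\|\beta\|,\mu\}$ is evaluated after the step under (E) and before it under (R).

Let $m=\max\{\mu,\beta_1,\beta_2\}$ before the step. Under (R), $b\le(1+\eta)m$. Under (E), $b\le c\sqrt{b^2+m^2}$, and so

$$b\le\frac{c\,m}{\sqrt{1-c^2}}=m\exp\big(\operatorname{artanh}(2\eta+\eta^2)\big)\le \mathrm e^{3\eta}m.$$

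After $t$ sweeps, both coordinates are at most $\mu \mathrm e^{6\eta t}$. The claim follows from $6\sqrt8<17$. □

Take $\sigma=\epsilon$ and $\mathrm e^{-1/\epsilon}\le\mu\le\epsilon$. Descent and (2) give $f(\beta^t)-f(\beta^*)\le4.5\epsilon$, so $\|\beta^t-\beta^*\|\le3$. We may therefore take $P=R=6$, and $\bar L\le2\epsilon$. Theorems 2 and 4 then agree up to an absolute constant: the number of sweeps is $\Theta(\log(1/\mu)/\epsilon)$.

Taking $\sigma=1$ shows that the exponent $1/2$ in Theorem 3(a) is sharp.

The example also shows that some smoothing is needed. Since $c<1$, exact coordinate descent on $f$ itself never leaves the origin.

### 4.2 The Role of the Group Structure

The results fail if a row of $C$ has two non-zero entries, as in the fusion penalties smoothed in [5]. Consider

$$f(\beta)=\tfrac12\|\beta-(\tfrac12,\tfrac12)\|^2+|\beta_1-\beta_2|.$$

Replace the last term by $H(\beta_1-\beta_2)$ and run exact coordinate descent from zero. The iterates stay in $[0,\frac12]^2$. After coordinate $j$ is updated, with $k$ the other coordinate, we have $H'(\beta_j-\beta_k)=\frac12-\beta_j\le\frac12$. Hence $\beta_j\le\beta_k+\mu/2$.

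The largest coordinate thus gains at most $\mu$ per sweep. The error stays at least $1/16$ for all $t\le1/(4\mu)$.

## 5 Conclusions

For overlapping group penalties, cyclic coordinate descent on the smoothed objective pays at most $\log^2(1/\mu)$ for the smoothing. Up to logarithms, it attains the dependence on $\epsilon$ previously proved for this smoothing with acceleration and restarts.

Our lower bound has only one factor $\log(1/\mu)$, and we do not know whether the square in the second term of (9) is necessary. The proof also requires disjoint blocks visited in a fixed order, although the groups are arbitrary.

## Appendix

Constants in $O(\cdot)$ are absolute, except in the proof of Theorem 3(b).

### A.1 Proof of Lemma 1

Assume $\gamma\le1/10$. All indices range over $g$. Put

$$\theta=\frac a{\|a\|},\qquad\pi_j=\theta_j^2,\qquad E=\|p-\theta\|^2,\qquad\xi_j=\frac{b_j}{\|(a|b)^j\|}.$$

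Then $\sum_j\pi_j=1$ and $\langle p,\theta\rangle=1-E/2$.

Let $\chi_{jk}=1$ if $(a|b)^j$ takes its $k$-th entry from $b$, and let $\chi_{jk}=0$ otherwise. Put $\varsigma=1$ under (E) and $\varsigma=-1$ under (R). Then $\chi_{jk}+\chi_{kj}$ equals $1+\varsigma$ if $j$ and $k$ share a block, and equals $1$ otherwise. With $d_{jk}=\ell_j-\chi_{jk}\ell_k$, we have

$$\xi_j=\theta_j\Big(\sum_k\pi_k\mathrm e^{-2d_{jk}}\Big)^{-1/2}.\tag{12}$$

**Quadratic quantities.** Define

$$\bar\ell=\sum_j\pi_j\ell_j,\qquad S=\sum_j\pi_j\ell_j^2,\qquad V=S-\bar\ell^2,\qquad W=S-\varsigma\sum_i\Big(\sum_{j\in I_i\cap g}\pi_j\ell_j\Big)^2.$$

Symmetrizing $\chi$ gives

$$\sum_{j,k}\pi_j\pi_kd_{jk}\ell_j=\frac{V+W}2.\tag{13}$$

We also have

$$V\le2W,\qquad\sum_{j,k}\pi_j\pi_kd_{jk}^2\le4W.\tag{14}$$

Under (R), these inequalities follow from $W\ge S$. Under (E), write $W=\frac12\sum_{j,k}\pi_j\pi_kQ_{jk}$, where $Q_{jk}=(\ell_j-\ell_k)^2$ within a block and $Q_{jk}=\ell_j^2+\ell_k^2$ across blocks. Both $d_{jk}^2$ and $(\ell_j-\ell_k)^2$ are at most $2Q_{jk}$, which gives (14).

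Put $h_j=\sum_k\pi_kd_{jk}$ and $v_j=\sum_k\pi_kd_{jk}^2$, so that $h_j^2\le v_j\le4\gamma^2$. Taylor expansion of (12) gives

$$\xi_j=\theta_j\big(1+h_j+O(v_j)\big).\tag{15}$$

By (14), Cauchy–Schwarz and $p_j\theta_j\le2\pi_j+(p_j-\theta_j)^2$,

$$\sum_j|p_j-\theta_j|\,\theta_j|h_j|\le2\sqrt{EW},\qquad\sum_jp_j\theta_jv_j\le8W+4\gamma^2E.\tag{16}$$

**The sum $\sum_jp_j\xi_j$.** Equations (15) and (16) give

$$\sum_jp_j\xi_j=1-\frac E2+\sum_{j,k}\pi_j\pi_kd_{jk}+O(W+\sqrt{EW}+\gamma^2E).$$

Let $D_{jk}=\theta_j\theta_k-p_jp_k$. Then

$$\sum_{j,k}D_{jk}^2=2-2\langle p,\theta\rangle^2\le2E,\qquad\pi_j\pi_k-p_j^2p_k^2=2\theta_j\theta_kD_{jk}-D_{jk}^2.$$

By (14), replacing $\pi_j\pi_k$ with $p_j^2p_k^2$ in the double sum costs $O(\sqrt{EW}+\gamma E)$. Moreover,

$$\sum_{j,k}p_j^2p_k^2d_{jk}=\sum_k\lambda_k\ell_k,\qquad\lambda_k=p_k^2\Big(1-\sum_jp_j^2\chi_{jk}\Big)\in[0,p_k^2].$$

The numbers $\lambda_k$ do not depend on $a$ or $b$. With $\Phi_1(x)=\sum_k\lambda_k\log x_k$, we obtain

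$$\sum_jp_j\xi_j=1-\frac E2+\Phi_1(b)-\Phi_1(a)+O(W+\sqrt{EW}+\gamma E).\tag{17}$$

**The sum $\sum_jp_j\xi_j\ell_j$.** Equations (13), (15) and (16), with $|\ell_j|\le\gamma$, give

$$\sum_jp_j\xi_j\ell_j=\sum_jp_j\theta_j\ell_j+\frac{V+W}2+O\big(\gamma(W+E)\big).\tag{18}$$

We compare this with the increment of $\Phi_2(x)=\log\|x\|+\langle p,x\rangle/\|x\|$. Put $\eta_j=\ell_j-\bar\ell$ and $\theta'_j=\theta_j\mathrm e^{\eta_j}$, so that $b=\|a\|\mathrm e^{\bar\ell}\theta'$. We have $|\eta_j|\le2\gamma$, $\sum_j\pi_j\eta_j=0$ and $\sum_j\pi_j\eta_j^2=V\le\gamma^2$. Hence

$$\|\theta'\|=1+V+O(\gamma V),\qquad\langle p,\theta'\rangle=\langle p,\theta\rangle+\sum_jp_j\theta_j\eta_j+\frac V2+O\big(\gamma V+\gamma\sqrt{EV}\big).$$

The last error term comes from replacing $p_j\theta_j$ by $\pi_j$ in $\sum_jp_j\theta_j(\mathrm e^{\eta_j}-1-\eta_j)$.

Since $\langle p,\theta'\rangle=1+O(E+\gamma)$ and $EV\le\gamma^2E$, it follows that

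$$\log\|\theta'\|+\frac{\langle p,\theta'\rangle}{\|\theta'\|}=\langle p,\theta'\rangle+O\big(\gamma(V+E)\big).$$

Also, $\bar\ell+\sum_jp_j\theta_j\eta_j=\sum_jp_j\theta_j\ell_j+\bar\ell E/2$. Therefore

$$\Phi_2(b)-\Phi_2(a)=\sum_jp_j\theta_j\ell_j+\frac V2+O\big(\gamma(V+E)\big).$$

Combining this with (18) and $V\le2W$ gives

$$\sum_jp_j\xi_j\ell_j=\Phi_2(b)-\Phi_2(a)+\frac W2+O\big(\gamma(W+E)\big).\tag{19}$$

**Choice of constants.** Let $\Psi=\Phi_1-M\Phi_2$ with $M\ge1$. By (17) and (19), there is an absolute $c\ge1$ such that

$$\sum_jp_j\xi_j(1-M\ell_j)-1-\Psi(b)+\Psi(a)\le-\frac E2-\frac{MW}2+c(W+\sqrt{EW})+cM\gamma(W+E).$$

Take $M=2(c+c^2)+1$ and $\gamma=1/(4cM)$. Since $c\sqrt{EW}\le E/4+c^2W$, the right-hand side is non-positive.

Finally, on $[\phi,R]^g$, each of $\Phi_1(x)$ and $\log\|x\|$ varies by at most $\log(R/\phi)$, and $\langle p,x\rangle/\|x\|\in[0,1]$. □

### A.2 Proof of Theorem 1

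Let $\tau=\lceil\Lambda/\gamma\rceil$ and $c_0=2/\gamma$, so that $n>\tau$. Write $V_j=\sum_{t=1}^{n-1}|u_j^{t+1}-u_j^t|$. For a sequence $x=(x^0,\dots,x^n)$ of positive vectors, define

$$U_j^t(x)=\sum_{g\ni j}\frac{w_gx_j^t}{\|(x_g^{t-1}|x_g^t)^j\|}.$$

**Step 1: replacing the smoothing by a floor.** Put

$$\phi=\min\Big\{R,\frac\mu{\bar w\sqrt{JT}}\Big\},\qquad x_j^t=\max\{|\beta_j^t|,\phi\}.$$

Then $x_j^t\in[\phi,R]$ and $\log(R/\phi)\le\Lambda$. For any vector $\beta$, imposing this floor increases $w_g^2\|\beta_g\|^2$ by at most $\mu^2/T$. The resulting value is thus at most $(1+1/T)\rho_g(\beta)^2$. Consequently,

$$|u_j^t|\le(1+1/T)\,U_j^t(x).\tag{20}$$

**Step 2: slowing the sequence down.** Define

$$m_j^t=\min_{0\le s\le n}\mathrm e^{\gamma|t-s|}x_j^s,\qquad\ell_j^t=\log(m_j^t/m_j^{t-1}).$$

Then $m_j^t\in[\phi,R]$ and $|\ell_j^t|\le\gamma$.

Fix $j$ and $t>\tau$. Let $s$ attain the minimum defining $m_j^t$, and put $A=\mathrm e^{\gamma|t-s|}$. Since $A\phi\le R$, we have $|t-s|\le\tau$, and so $s\ge1$. By definition,

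$$m_j^t=Ax_j^s,\qquad m_k^t\le Ax_k^s,\qquad m_k^{t-1}\le Ax_k^{s-1}\quad\text{for all }k.$$

It follows that $U_j^t(m)\ge U_j^s(x)$. Put

$$\underline u_j^t=\min\{|u_j^s|:1\le s\le n,\ |s-t|\le\tau\}.$$

By (20),

$$\underline u_j^t\le(1+1/T)\,U_j^t(m)\qquad(\tau<t\le n).\tag{21}$$

Each denominator in $U_j^n(m)$ is at least $\mathrm e^{-\gamma}\|m_g^n\|$. Cauchy–Schwarz in each group therefore gives

$$\sum_j|z_j|\,\underline u_j^n\le2\mathrm e^\gamma\,\Omega(z).\tag{22}$$

**Step 3: telescoping.** For each group with $z_g\ne0$, apply Lemma 1 with $p_j=|z_j|/\|z_g\|$, $a=m_g^{t-1}$ and $b=m_g^t$. Multiply by $w_g\|z_g\|$, and sum over the groups and over $t>\tau$. The potentials telescope, and each varies by $O(\Lambda)$.

Since $1-M\ell_j^t\ge0$, we may substitute (21). Using $n\le T$, we obtain

$$\sum_{t=\tau+1}^n\sum_j|z_j|\,\underline u_j^t\,(1-M\ell_j^t)\le\big(n+O(\Lambda)\big)\Omega(z).\tag{23}$$

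**Step 4: removing the multipliers.** Adding or deleting an endpoint of a window changes its minimum by at most the difference between that endpoint's value and its neighbor's value. Hence the sequence $\underline u_j^t$ has total variation at most $2V_j$.

The numbers $\ell_j^t$ are the increments of $\log(m_j^t/\phi)\in[0,\Lambda]$. Summation by parts gives

$$\sum_{t=\tau+1}^n\underline u_j^t\ell_j^t\le\Lambda(\underline u_j^n+2V_j).\tag{24}$$

The difference $|u_j^t|-\underline u_j^t$ is at most the variation of $u_j$ in the window around $t$. Also, $|u_j^t|\le\underline u_j^n+V_j$ for every $t$. Thus

$$\sum_{t=1}^n|u_j^t|\le\sum_{t=\tau+1}^n\underline u_j^t+2\tau V_j+\tau(\underline u_j^n+V_j).$$

Multiply by $|z_j|$, sum over $j$, and use (22)–(24) and $\tau=O(\Lambda)$. This gives

$$\sum_{t=1}^n\sum_j|z_j||u_j^t|\le n\Omega(z)+O(\Lambda)\Big(\Omega(z)+\sum_j|z_j|V_j\Big),$$

which implies (7). □

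### A.3 Proof of Lemma 2

Fix $t$, and put $\zeta_i=\mathbf X(\beta^{t,i}-\beta^{t,i-1})$. For a given group $g$, write

$$v^i=w_g\beta_g^{t,i},\qquad\rho_i=\max\{\|v^i\|,\mu\},\qquad\alpha^i=v^i/\rho_i.$$

Define

$$\nu_i=\begin{cases}\|\alpha^i-\alpha^{i-1}\|&\text{under (E)},\\ \|v^i-v^{i-1}\|/\rho_{i-1}&\text{under (R)},\end{cases}\qquad\qquad\delta_{t,g}=\frac12\sum_i\rho_{i-1}\nu_i^2.$$

**Descent.** Under (E), the gradient at the new point is orthogonal to the step. The decrease in $\widetilde f$ is therefore a Bregman divergence. The loss contributes $\frac12\|\zeta_i\|^2$ to it, and group $g$ contributes

$$H(v^{i-1})-H(v^i)-\langle\alpha^i,v^{i-1}-v^i\rangle=\frac{\rho_{i-1}}2\nu_i^2+\frac{\rho_{i-1}-\mu}2\big(\|\alpha^{i-1}\|^2-\|\alpha^i\|^2\big).$$

The last term is non-negative, since either $\rho_{i-1}=\mu$ or $\|\alpha^{i-1}\|=1$.

Under (R), note that $H(v)$ is a concave function of $\|v\|^2$, with derivative $1/(2\max\{\|v\|,\mu\})$. Up to an additive constant, the quadratic in (R) therefore majorizes $\widetilde f$, with equality at $\beta^{t,i-1}$. Its decrease is $\frac12\|\zeta_i\|^2$ plus $\frac12\rho_{i-1}\nu_i^2$ for each group.

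In both cases no step increases $\widetilde f$, and

$$\delta_t\ge\frac12\sum_i\|\zeta_i\|^2+\sum_g\delta_{t,g}.\tag{25}$$

**Part (i).** By (5), block $i$ of $\nabla\mathcal L(\beta)+u^t$ is

$$\mathbf X_{I_i}^\top\sum_{k>i}\zeta_k\quad\text{for }\beta=\beta^t,\qquad-\mathbf X_{I_i}^\top\sum_{k\le i}\zeta_k\quad\text{for }\beta=\beta^{t-1}.$$

Each of these two vectors is a sum of coordinate projections of the vectors $\pm\mathbf X^\top\zeta_k$. Its norm is thus at most $\sqrt L\sum_k\|\zeta_k\|\le\sqrt{2qL\delta_t}$.

For the other bound in (8) we use triangular truncation, as in [16]. Up to sign, each vector is obtained by applying a block-triangular part of $A=\mathbf X^\top[\Pi_1,\dots,\Pi_q]$ to $(\zeta_k)_k$. We have $\|A\|^2\le L\kappa$.

Repeated bisection writes the strictly upper part as a sum of $\lceil\log_2q\rceil$ matrices, each a direct sum of submatrices of $A$. Both that part and its complement therefore have norm at most $(1+\lceil\log_2q\rceil)\|A\|$. Together with (25), this proves (i).

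**Part (ii).** Let $a_i$ and $b_i$ be the norms of $v^0$ and $v^q$ on block $i$. Put $A_k=\sum_{i<k}b_i^2$ under (E) and $A_k=\sum_{i\le k}b_i^2$ under (R). Since $H(v^q)\le\|v^q\|^2/\rho_q$,

$$H(v^q)-\langle\hat\alpha_g^t,v^q\rangle\le\sum_kA_k\Big(\frac1{\rho_k}-\frac1{\rho_{k-1}}\Big).$$

We claim that term $k$ is at most $a_k\nu_k$. We may assume $\rho_k<\rho_{k-1}$, and then $\rho_{k-1}=\|v^{k-1}\|$.

Under (E), let $v'$ be $v^{k-1}$ with block $k$ set to zero. Then $A_k\le\|v'\|^2$, so the term is at most $\langle v',\alpha^k-\alpha^{k-1}\rangle$. Now $\langle v^{k-1},\alpha^k-\alpha^{k-1}\rangle\le0$ and $\|v'-v^{k-1}\|=a_k$, which gives the claim.

Under (R), we have $A_k\le\rho_k^2$, so the term is at most

$$\frac{\rho_k(\rho_{k-1}-\rho_k)}{\rho_{k-1}}\le\frac{\rho_{k-1}^2-\rho_k^2}{2\rho_{k-1}}\le\frac{a_k^2-b_k^2}{2\rho_{k-1}}\le a_k\nu_k.$$

Put $S_k=\sum_{i\ge k}a_i^2$. Since $\rho_{k-1}\ge\sqrt{S_k}$, we have $a_k^2/\rho_{k-1}\le2(\sqrt{S_k}-\sqrt{S_{k+1}})$. Cauchy–Schwarz now gives

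$$\sum_ka_k\nu_k\le\Big(\sum_k\frac{a_k^2}{\rho_{k-1}}\Big)^{1/2}\sqrt{2\delta_{t,g}}\le2\sqrt{\|v^0\|\delta_{t,g}}.$$

**Part (iii).** The identity

$$\alpha^i-\alpha^{i-1}=\frac{v^i-v^{i-1}+(\rho_{i-1}-\rho_i)\alpha^i}{\rho_{i-1}}$$

shows that $\|\alpha^i-\alpha^{i-1}\|\le2\nu_i$ under (R). This bound is trivial under (E).

On block $i$, the vector $\hat\alpha_g^t$ equals $\alpha^i$ under (E), and $\alpha^{i-1}+(v^i-v^{i-1})/\rho_{i-1}$ under (R). Hence each of $\hat\alpha_g^t-\alpha^0$ and $\hat\alpha_g^t-\alpha^q$ is a sum of coordinate projections of the vectors $\pm(\alpha^i-\alpha^{i-1})$, plus the vectors $(v^i-v^{i-1})/\rho_{i-1}$ under (R). Its norm is at most $3\sum_i\nu_i$. Since $\rho_{i-1}\ge w_gr$, Cauchy–Schwarz proves (iii). □

### A.4 Proof of Theorem 2

Put $e_t=\widetilde f(\beta^t)-f(\beta^*)$, a non-increasing sequence. For $\mathcal S\subseteq\mathcal G$, let $\Omega_{\mathcal S}$ be the penalty restricted to $\mathcal S$, and let $Z$ be the union of the groups in $\mathcal S$. The next lemma is also used for Theorem 3.

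**Lemma 3.** *Let $n\ge c_0\Lambda$, $t_0+n\le T$ and $e_{t_0+n}>0$. Suppose that:*

- *throughout sweeps $t_0+1,\dots,t_0+n$, every group outside $\mathcal S$ has norm at least $r\in(0,\infty]$;*
- *$\|\beta_Z^*\|\le R'$ and $\Omega_{\mathcal S}(\beta^*)\le P'$;*
- *$\|\beta^t-\beta^*\|\le R'$ and $\Omega_{\mathcal S}(\beta^t)\le P'$ for $t_0\le t\le t_0+n$.*

*Then, with $L'=\bar L+q\bar w/r$ and an absolute constant $c_4$,*

$$e_{t_0+n}\le\frac{e_{t_0}}4+c_4\frac{\Lambda P'+\Lambda^2L'R'^2}{n}.$$

*If $\beta_Z^*=0$, this holds for every $n\ge1$, with $\Lambda$ replaced by $1$.*

*Proof.* Put

$$h(\beta)=\mathcal L(\beta)+\sum_{g\notin\mathcal S}H(w_g\beta_g),\qquad u_{\mathcal S}^t=\sum_{g\in\mathcal S}w_g\hat\alpha_g^t.$$

Lemma 2(i), Lemma 2(iii) and Cauchy–Schwarz give, for $\beta\in\{\beta^{t-1},\beta^t\}$,

$$\|\nabla h(\beta)+u_{\mathcal S}^t\|\le\sqrt{2\bar L\delta_t}+3\sqrt{2q\bar w\delta_t/r}=O\big(\sqrt{L'\delta_t}\big).\tag{26}$$

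Applying this at $\beta^t$ for two consecutive sweeps gives

$$\|u_{\mathcal S}^{t+1}-u_{\mathcal S}^t\|=O\big(\sqrt{L'\delta_t}+\sqrt{L'\delta_{t+1}}\big).\tag{27}$$

The function $h$ is convex, and $f(\beta^*)\ge h(\beta^*)+\Omega_{\mathcal S}(\beta^*)$. Therefore

$$\begin{aligned}e_t\le{}&\langle\nabla h(\beta^t)+u_{\mathcal S}^t,\beta^t-\beta^*\rangle+\sum_{g\in\mathcal S}\big(H(w_g\beta_g^t)-w_g\langle\hat\alpha_g^t,\beta_g^t\rangle\big)\\&+\big(\langle u_{\mathcal S}^t,\beta^*\rangle-\Omega_{\mathcal S}(\beta^*)\big).\end{aligned}$$

The first term is $O(R'\sqrt{L'\delta_t})$ by (26). The second is at most $2\sqrt{P'\delta_t}$ by Lemma 2(ii).

Sum over $t_0<t\le t_0+n$. Bound the sum of the third terms by (27) and Theorem 1, applied to the family $\mathcal S$ and $z=\beta_Z^*$. The proof of Theorem 1 applies to $\mathcal S$ with the same $\Lambda$, since it uses $\bar w$ only as an upper bound on the weights. As $\sum_t\sqrt{\delta_t}\le\sqrt{ne_{t_0}}$, we get

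$$n\,e_{t_0+n}\le O(\Lambda P')+O\big(\sqrt{P'}+\Lambda R'\sqrt{L'}\big)\sqrt{ne_{t_0}}.$$

The inequality $xy\le x^2+y^2/4$ gives the claim. If $\beta_Z^*=0$, the third terms vanish and Theorem 1 is not needed. □

From (10) we have the identity

$$f(\beta)-f(\beta^*)=\frac12\|\mathbf X(\beta-\beta^*)\|^2+\sum_gw_g\big(\|\beta_g\|-\langle\alpha_g^*,\beta_g\rangle\big).\tag{28}$$

Let $Q=\Lambda P+\Lambda^2\bar LR^2$ and $c_2=\max\{6c_0,24c_4\}$. We show by induction that $e_t\le c_2Q/t$ for $1\le t\le T$.

By (28), $e_t\le2LR^2+2P\le2Q/\Lambda$. This proves the claim for $t\le3c_0\Lambda$.

For larger $t$, we may assume $e_t>0$. Apply Lemma 3 with $\mathcal S=\mathcal G$, $r=\infty$, $R'=2R$, $P'=P$, $t_0=\lceil t/2\rceil$ and $n=\lfloor t/2\rfloor\ge t/3$. It gives

$$e_t\le\frac{c_2Q}{2t}+\frac{12c_4Q}{t}\le\frac{c_2Q}t.$$

Together with (2), this proves (9). □

### A.5 Proof of Theorem 3

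**Quadratic growth.** We use a standard polyhedral argument; compare the error bounds for disjoint groups in [21]. Let

$$K_g=\{v\in\mathbb R^g:\|v\|=\langle\alpha_g^*,v\rangle\}.$$

If $\|\alpha_g^*\|<1$, then $K_g=\{0\}$ and $\|v\|-\langle\alpha_g^*,v\rangle\ge(1-\|\alpha_g^*\|)\|v\|$. Otherwise $K_g$ is the ray through $\alpha_g^*$, and for $v\ne0$,

$$\|v\|-\langle\alpha_g^*,v\rangle=\frac{\big\|v-\|v\|\alpha_g^*\big\|^2}{2\|v\|}.$$

On any bounded set, the right-hand side of (28) is therefore at least a positive multiple of

$$\|\mathbf X(\beta-\beta^*)\|^2+\sum_g\operatorname{dist}(\beta_g,K_g)^2.$$

The conditions $\mathbf X\beta=\mathbf X\beta^*$ and $\beta_g\in K_g$ form a finite system of linear inequalities. By (28), its only solution is $\beta^*$. Hoffman's theorem [12] states that the distance to the solution set of a feasible system of this kind is at most a constant times the violation of its constraints. Since sublevel sets of $f$ are bounded, (11) follows. The stated choice of $\sigma$ for full column rank is immediate from (28).

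**Part (a).** By (2), it suffices to prove $e_T\le\epsilon/2$. Suppose otherwise. Then $e_t>\epsilon/2\ge\mu|\mathcal G|/2$ for all $t\le T$.

Fix $t_0$. From $t_0$ on, every iterate, including the intermediate ones, satisfies $f(\beta)-f(\beta^*)\le2e_{t_0}$ and $f(\beta)\le f(\beta^0)+1$. By (11), it lies within $r=2\sqrt{e_{t_0}/\sigma}$ of $\beta^*$. Lemma 3 therefore applies with

$$\mathcal S=\{g:\|\beta_g^*\|\le2r\},\qquad R'=2r\sqrt{|\mathcal G|},\qquad P'=3r\bar w.$$

It shows that the error is halved in a window of

$$O\Big(\Lambda^2|\mathcal G|\Big(1+\frac{\bar L}\sigma+\frac{q\bar w}{\sqrt{\sigma e_{t_0}}}\Big)\Big)\tag{29}$$

sweeps, provided that the window ends by time $T$.

Place such windows consecutively from time $0$ until one extends past $T$. Their starting errors lie in $(\epsilon/2,\Delta]$ and at least halve each time. There are thus $O(\log(2+\Delta/\epsilon))$ windows, and the sum of $e_{t_0}^{-1/2}$ over them is $O(\epsilon^{-1/2})$. For large enough $c_3$ their total length is less than $T$, a contradiction.

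**Part (b).** Constants may now depend on the instance and $\beta^0$. Again suppose that $e_T>\epsilon/2$. Put

$$\mathcal S=\{g:\beta_g^*=0\},\qquad r_0=\tfrac12\min_{g\notin\mathcal S}\|\beta_g^*\|,$$

with $r_0=\infty$ if $\mathcal S=\mathcal G$. By (29), after $O(\Lambda^2)$ sweeps we have $2\sqrt{e_t/\sigma}\le r_0$. From then on, every group outside $\mathcal S$ has norm at least $r_0$.

Strict complementarity and (28) give $\Omega_{\mathcal S}(\beta)=O(f(\beta)-f(\beta^*))$. The last statement of Lemma 3 therefore applies with $r=r_0$, $P'=O(e_{t_0})$ and $R'^2=O(e_{t_0})$. Each further halving takes $O(1)$ sweeps.

The assumption $e_T>\epsilon/2$ thus forces $T=O(\Lambda^2+\log(2/\epsilon))$. We may choose $R$ independently of $\mu$ and $T$, so $\Lambda=O(\log(2/\mu)+\log T)$. Since $\mu\le\epsilon$, it follows that $T=O(\log^2(2/\mu))$. Any larger $T$ gives accuracy $\epsilon$. □
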